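# Revelation of the game type under optimal play in discounted semi-Markov games with incomplete information on one side

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what the uninformed player learns when both players use exactly optimal policies in a finite discounted zero-sum semi-Markov game with incomplete information on one side. We assume irreducible transitions and finite mean sojourn times, which covers the repeated games of Aumann and Maschler. Firstly, for a fixed discount rate $\alpha$ and generic payoffs, the posterior converges either to one of finitely many beliefs or to a belief at which the informed player does not randomize in the nonrevealing game. Secondly, consider the open region where the undiscounted nonrevealing game has unique optimal stationary policies, and its value equals its concavification and has a negative definite Hessian. The undiscounted theory prescribes no revelation there. We prove that, as $\alpha\downarrow0$, the posterior on the time scale $\alpha^{-2}$ converges to an explicit diffusion up to its exit from this region, for any finite number of types. Finally, for two types and under nondegeneracy conditions, we follow the posterior beyond this region. The limit is a time-changed Brownian motion, which may jump and is absorbed at simple corners of the concavification. In the classical example where nothing should be revealed, the type is learned almost surely for every $\alpha>0$, and the limit is a Wright–Fisher diffusion.

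**Key Words.** semi-Markov games, incomplete information, optimal policy, posterior distribution, diffusion limit

**MSC 2020 Subject Classification.** Primary: 91A27, 91A15; secondary 60F17, 60J60, 90C40

## 1 Introduction

The theory of repeated games with incomplete information began with the question of how much of a secret should be used, given that using it discloses it. For undiscounted games, Aumann and Maschler [3] gave the answer. The value is the concavification of the value $u$ of the nonrevealing game. The informed player should disclose some information at the start, and nothing afterwards. If $u$ is strictly concave, she should disclose nothing at all.

Much of the later work concerns values and approximately optimal policies; see Ziliotto [21] and Castellon Koltun, Lehrer & Solan [8] for recent results. Exactly optimal play is harder to describe. Mayberry [16] showed that the discounted value can have a dense set of kinks. Domansky & Kreps [13] solved a class of eventually revealing games with finite horizon, and Bressaud & Quas [6] studied an example with a changing type. Zamir [20] and Mertens & Zamir [17] estimated the gain from gradual revelation. Limits of the posterior on the time scale of the horizon were obtained for market games by De Meyer & Moussa Saley [12] and De Meyer [11]. For Markov types on that scale, see Cardaliaguet et al. [7] and Ashkenazi-Golan, Rainer & Solan [2]. When actions are observed with noise, Cripps, Mailath & Samuelson [10] and Anderson & Smith [1] showed in other models that private information disappears in the long run.

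Chen, Guo & Liao [9] introduced discounted semi-Markov games with incomplete information on one side, in which the actions also govern a public state and the sojourn times. They established the optimality equation and studied recursive constructions of optimal policies. They also raised the question whether the uninformed player can infer the type from his opponent's actions. Their results leave it open.

This paper addresses that question under irreducibility and finite mean sojourn times. The answer cannot be read from the limit value, because the relevant events happen at times of order $\alpha^{-2}$, whose discount weight is exponentially small. Exact optimality still constrains the play at such times, since it is inherited by every history of positive probability. We know of no earlier description of optimal play on this scale, even for repeated games.

There are three main results.

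1) For fixed $\alpha$ and generic payoffs, only finitely many limit beliefs are possible at which Player 1 may randomize in the nonrevealing game. At each of them, either the type is known or that game has several optimal stationary pairs (Theorem 3.1).

2) Suppose that, near the prior, the undiscounted nonrevealing game has unique optimal stationary policies, $u=\operatorname{cav}u$, and $H=-\nabla^2u$ is positive definite. Then, up to its exit from this region, the posterior at time $t/\alpha^2$ converges to a diffusion. In the interior of the simplex its covariance is
$$H^{-1}\,\Gamma\,H^{-1},$$
where $\Gamma$ measures how much the types disagree about the actions that Player 1 mixes. On a face, the same formula holds with $H$ restricted to that face. The limit is the same for all optimal pairs (Theorem 4.1).

3) For two types, under nondegeneracy conditions on the set $\{u=\operatorname{cav}u\}$, we also treat the intervals where $u<\operatorname{cav}u$ and the corners of $\operatorname{cav}u$. The former produce jumps and the latter absorb (Theorem 5.2).

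For three or more types we do not identify the limit outside the region in 2).

The main tool is an energy inequality for optimal play (Proposition 4.4). The way we use it is modelled on the convergence theory of gradient flows [18]. We also use Evans's perturbed test functions [14] and Stone's time-change method [19].

Section 2 contains the model and preliminaries. Sections 3, 4 and 5 prove the three results, and Section 6 gives examples.

## 2 The game model and preliminaries

**Terminologies and notations.** For a finite set $E$, let $\mathscr P(E)$ be the set of probabilities on $E$. Elements of $\mathscr P(K)$ are called beliefs. For $F\subset K$, let $\mathbb T_F$ be the space of vectors in $\mathbb R^K$ that vanish outside $F$ and have sum zero. Derivatives in the belief are taken along $\mathbb T_K$, and $|\cdot|$ is the Euclidean norm. A *splitting* of $p$ consists of $x\in\mathscr P(A)$ and beliefs $p_a$ with $\sum_ax(a)p_a=p$. Functions of actions are extended multilinearly, and $\operatorname{val}$ is the value of a matrix game.

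The rate $\alpha$ ranges over a fixed bounded interval. Constants $C$ do not depend on $\alpha$ or on the policies. A term $o(1)$ tends to zero as $\alpha\downarrow0$, uniformly over optimal policies.

As in [9], the game $G(p)$ is given by
$$\{K,\ S,\ (A\times B),\ p,\ Q(\cdot,\cdot|i,a,b),\ c(k,i,a,b)\},$$
with $K,S,A,B$ finite. A type $\kappa$ is drawn from $p$ and told to Player 1. At the decision epoch $T_n$, with $T_0=0$, the state is $i_n$ and the players simultaneously choose $a_n$ and $b_n$. The probability that the sojourn lasts at most $t$ and ends in $j$ is $Q(t,j|i_n,a_n,b_n)$, which vanishes at $t=0$. During the sojourn Player 2 pays Player 1 at the unobserved rate $c(\kappa,i_n,a_n,b_n)$, discounted by $e^{-\alpha t}$. Policies are randomized and depend on the history $(i_0,a_0,b_0,\dots,i_n)$. Those of Player 1 also depend on $\kappa$.

Let $P(j|i,a,b)=Q(\infty,j|i,a,b)$, and let $m(i,a,b)$ be the mean sojourn time. The following assumption is in force throughout.

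**Assumption 2.1.** All $m(i,a,b)$ are finite. For every choice of $(a_i,b_i)_{i\in S}$, the matrix $P(j|i,a_i,b_i)$ is irreducible.

Put
$$\beta_\alpha(j|i,a,b)=\int_0^\infty e^{-\alpha t}Q(dt,j|i,a,b),\qquad m_\alpha=\frac{1-\sum_j\beta_\alpha(j|\cdot)}{\alpha},\qquad r_\alpha(p,\cdot)=m_\alpha\sum_kp_kc(k,\cdot).$$
These are continuous at $\alpha=0$, with $\beta_0=P$ and $m_0=m$. Let $\underline m>0$ be a lower bound for all $m_\alpha$.

By [9, Section 3], the value $V_\alpha(p,i)$ exists and is concave in $p$, the function $\alpha V_\alpha$ is Lipschitz uniformly in $\alpha$, and
$$V_\alpha(p,i)=\max_{\text{splittings of }p}\ \min_b\ \sum_ax(a)\Big[r_\alpha(p_a,i,a,b)+\sum_j\beta_\alpha(j|i,a,b)V_\alpha(p_a,j)\Big].\tag{2.1}$$
Both players have optimal policies. This follows from the minimax theorem, since the payoff is continuous on the compact spaces of deterministic policies.

**Lemma 2.2.** (a) *Under any policies and after any history up to epoch $n$, a given state is visited at one of the epochs $n,\dots,n+|S|-1$ with probability at least $1/C$.*

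(b) *Let $\omega_i\in\mathscr P(A\times B)$, $s\ge0$ and $v\in\mathbb R^S$ with $\min v=0$. If $v(i)\ge\sum_j\beta_\alpha(j|i,\omega_i)v(j)-s$ for all $i$, then $\max v\le Cs$.*

**Proof.** (a) Let $\emptyset\ne S'\ne S$. From some state outside $S'$, every action pair enters $S'$ with positive probability, for otherwise $S\setminus S'$ would be closed under some choice of actions. Start from the given state and add states one at a time.

(b) At each $i$ select a pair of $\omega_i$-weight at least $1/(|A||B|)$. Along each edge $i\to j$ of the resulting irreducible graph, $v(j)\le C(v(i)+s)$. Start from a zero of $v$. □

We next describe the nonrevealing game, in which Player 1 ignores the type. Fix a state $i^\circ$ and consider the system
$$\begin{gathered}\operatorname{val}D_\alpha(p,i)=0\quad(i\in S),\qquad f_\alpha(p,i^\circ)=0,\\ D_\alpha(p,i,a,b):=r_\alpha(p,i,a,b)-m_\alpha(i,a,b)g_\alpha(p)+\sum_j\beta_\alpha(j|i,a,b)f_\alpha(p,j)-f_\alpha(p,i).\end{gathered}\tag{2.2}$$

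**Lemma 2.3.** *For $\alpha\ge0$ and $p$ in the affine hull of $\mathscr P(K)$, the system (2.2) has a unique solution $(g_\alpha,f_\alpha)$. It is bounded and Lipschitz on $\mathscr P(K)$, uniformly in $\alpha$, and converges there uniformly to $(g_0,f_0)$ as $\alpha\downarrow0$.*

**Proof.** For $\alpha>0$, the system says that $V^0_\alpha:=g_\alpha/\alpha+f_\alpha$ solves the Shapley equation of the nonrevealing game. So a solution exists.

Let $(g,f)$ and $(g',f')$ be solutions for the same $\alpha\ge0$ and rewards $r,r'$, and put $s=\max|r-r'|$. Two matrices with equal values have a difference that vanishes on average under some probability $\omega_i$. With $e=\min(f-f')$, $v=f-f'-e$ and $\gamma=g-g'+\alpha e$, we get
$$v(i)=(r-r')(i,\omega_i)-m_\alpha(i,\omega_i)\gamma+\sum_j\beta_\alpha(j|i,\omega_i)v(j).$$
Evaluating at a minimum and at a maximum of $v$ gives $|\gamma|\le Cs$. Lemma 2.2(b) gives $v\le Cs$. Since $f-f'$ vanishes at $i^\circ$, it follows that $|f-f'|+|g-g'|\le Cs$.

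This proves uniqueness, the Lipschitz bound and, with $r'=0$, boundedness. Every limit point as $\alpha\downarrow0$ solves (2.2) for $\alpha=0$, which proves the rest. □

Write $u=g_0$ for the long-run average value of the nonrevealing game, and $U=\operatorname{cav}u$ for its least concave majorant on $\mathscr P(K)$.

**Definition 2.4.** A belief $p$ is *$\alpha$-regular* if every matrix game $D_\alpha(p,i)$, $i\in S$, has a unique pair of optimal strategies. It is *regular* if it is $0$-regular.

We use two facts from [5]. In a matrix game, let $X,Y$ be the sets of optimal strategies, and $A^*,B^*$ the sets of actions they use. Then $|A^*|-\dim X=|B^*|-\dim Y$. Also, every other action is strictly inferior against any point in the relative interior of the opponent's optimal set.

**Lemma 2.5.** *Near a regular belief, and for small $\alpha\ge0$, the game $D_\alpha(p,i)$ has a unique optimal pair $x_\alpha(p,i),y_\alpha(p,i)$, with constant supports. The functions $g_\alpha,f_\alpha,x_\alpha,y_\alpha$ are analytic in $p$ and converge with all their derivatives as $\alpha\downarrow0$. Every $s$-optimal strategy is within $Cs$ of the optimal one.*

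**Proof.** At a matrix with a unique optimal pair $(x,y)$, the supports have equal size and all other actions are strictly inferior. The linear systems expressing indifference on the supports are nonsingular, since a nonzero homogeneous solution would give a second optimal strategy. Hence the value and the optimal pair are analytic in the matrix, and $d\operatorname{val}=x^\top(dD)y$.

The derivative of (2.2) in $(g,f)$ at $\alpha=0$ is therefore $(\gamma,v)\mapsto-m\gamma+Pv-v$, with $v(i^\circ)=0$ and with $m,P$ evaluated at the optimal pairs. It is invertible by irreducibility. Apply the implicit function theorem with parameters $(r_\alpha(p,\cdot),m_\alpha,\beta_\alpha)$.

An $s$-optimal strategy puts mass $O(s)$ on inferior actions and satisfies the indifference equations up to $O(s)$. This gives the last assertion. □

We write $x^*,y^*$ for the optimal pair at $\alpha=0$. For $\alpha>0$, the value of the private information is
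$$R_\alpha=V_\alpha-V_\alpha^0\ge0,\qquad \rho_\alpha(p)=\min_iR_\alpha(p,i).$$
The function $\alpha\rho_\alpha$ is bounded and Lipschitz, uniformly in $\alpha$. Define also
$$\widehat D_\alpha(p,i,a,b)=r_\alpha(p,i,a,b)+\sum_j\beta_\alpha(j|i,a,b)V_\alpha(p,j)-V_\alpha(p,i).$$

Fix an initial state and an optimal pair of policies in $G(p)$. Let $\mathscr G_n$ be generated by the history and by $T_0,\dots,T_n$, and write $\mathbb E_n$ for conditional expectation given $\mathscr G_n$. The posterior $p_n=\mathbb P(\kappa=\cdot\,|\mathscr G_n)$ is a martingale. Its increments $\Delta_n=p_{n+1}-p_n$ satisfy $\mathbb E\sum_n|\Delta_n|^2\le1$.

Given $\mathscr G_n$, the actions are independent, with laws $x_n$ and $y_n$, and $p_{n+1}$ depends only on $a_n$. Its possible values $p_{n,a}$ form with $x_n$ a splitting of $p_n$.

**Lemma 2.6.** *Almost surely, the following hold at every epoch, with $i=i_n$.*

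(a) *For every $b$, we have $V_\alpha(p_n,i)\le\sum_ax_n(a)\big[V_\alpha(p_{n,a},i)+\widehat D_\alpha(p_{n,a},i,a,b)\big]$.*

(b) *There is $z\in\mathbb R^K$ with $\langle z,p_n\rangle=V_\alpha(p_n,i)$ such that*
$$\langle z,q\rangle\ge V_\alpha(q,i)+\widehat D_\alpha(q,i,a,y_n)\qquad(q\in\mathscr P(K),\ a\in A),$$
*with equality when $x_n(a)>0$ and $q=p_{n,a}$.*

*In particular, for all $b$ and $a'$,*
$$\sum_ax_n(a)\widehat D_\alpha(p_{n,a},i,a,b)\ge0\ge\widehat D_\alpha(p_n,i,a',y_n).\tag{2.3}$$

**Proof.** After a history of positive probability, the continuation policies form a saddle point of $G(p_n)$. Indeed, a profitable deviation there would be profitable in the original game.

For (a), let Player 2 choose $b$ and then play optimally in $G(p_{n,a})$. For (b), let $z_k$ be the best payoff of type $k$ against Player 2's continuation policy. The inequality follows by letting all types choose $a$ and then play optimally in $G(q)$. The types that actually use $a$ are playing best replies, and their subsequent average payoff in state $j$ is $V_\alpha(p_{n,a},j)$. This gives equality.

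Finally, (2.3) follows from (a) and concavity, and from (b) with $q=p_n$. □

**Lemma 2.7.** (a) *We have $R_\alpha(p,i)\le(1+C\alpha)\rho_\alpha(p)$ and $|\widehat D_\alpha(p,\cdot)-D_\alpha(p,\cdot)|\le C\alpha\rho_\alpha(p)$. In particular, $\widehat D_\alpha$ is uniformly bounded.*

(b) *There is a constant $C_0$ with the following property. If a continuous function $\psi\ge g_\alpha$ satisfies*
$$\sum_ax(a)\Big[\frac{\psi(p_a)-\psi(p)}\alpha+C_0|p_a-p|-\underline m\,(\psi-g_\alpha)(p_a)\Big]\le0\tag{2.4}$$
*for every splitting of every $p$, then $\alpha V_\alpha\le\psi+\alpha f_\alpha$.*

(c) *As $\alpha\downarrow0$, we have $\alpha V_\alpha\to U$ and $\alpha\rho_\alpha\to U-u$ uniformly.*

**Proof.** (a) Note that
$$(\widehat D_\alpha-D_\alpha)(p,i,a,b)=\sum_j\beta_\alpha(j|i,a,b)R_\alpha(p,j)-R_\alpha(p,i).\tag{2.5}$$
By (2.3), applied to the game starting at $(p,i)$, some $y$ satisfies $\widehat D_\alpha(p,i,\cdot,y)\le0$. Averaging with a strategy $x$ optimal in $D_\alpha(p,i)$ gives $R_\alpha(p,i)\ge\sum_j\beta_\alpha(j|i,x,y)R_\alpha(p,j)$. Apply Lemma 2.2(b) to $R_\alpha(p,\cdot)-\rho_\alpha(p)$ with $s=C\alpha\rho_\alpha(p)$, and then use (2.5).

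(b) Replace $V_\alpha$ by $\varphi=\psi/\alpha+f_\alpha$ on the right of (2.1). The bracket becomes
$$D_\alpha(p_a,i,a,b)-m_\alpha(i,a,b)(\psi-g_\alpha)(p_a)+\varphi(p_a,i).$$
Average over $b$ with a strategy optimal in $D_\alpha(p,i)$. By Lemma 2.3 and (2.4), the operator in (2.1) maps $\varphi$ below $\varphi$. This operator is a monotone contraction, so $V_\alpha\le\varphi$.

(c) The function $\psi=\operatorname{cav}g_\alpha+\sqrt\alpha\,(C-|p|^2)$ satisfies (2.4) for large $C$. This gives the upper bound. The lower bound holds because $\alpha V_\alpha$ is concave and dominates $g_\alpha+\alpha f_\alpha$. □

## 3 The limit of the posterior for a fixed discount rate

Fix $\alpha>0$. Let $p_\infty=\lim_np_n$ and $Z_\alpha=\{q:\rho_\alpha(q)=0\}$. Call a belief $q$ *pure* if, in every $D_\alpha(q,i)$, Player 1 has only one optimal strategy and it is a single action.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

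(i) *Under every optimal pair, $p_\infty\in Z_\alpha$ almost surely.*

(ii) *Let $q\in Z_\alpha$ be $\alpha$-regular, with optimal pairs $(x_i,y_i)_{i\in S}$. Against the stationary policy $y$, each type in the support of $q$ is indifferent among all policies that use only actions in the supports of the $x_i$.*

(iii) *Given $Q$ and $\alpha$, the following holds for all $c$ outside a closed set of Lebesgue measure zero. The set $Z_\alpha$ contains only finitely many beliefs that are not pure. Each of them is a vertex of $\mathscr P(K)$ or is not $\alpha$-regular.*

When $p_\infty$ is a vertex, it is almost surely the true type. Thus, for generic payoffs, Player 2 learns the type whenever all beliefs other than the vertices are $\alpha$-regular and not pure.

The proof uses the next lemma, whose constant is uniform in $\alpha$.

**Lemma 3.2.** *Let $\epsilon_n=\max_{i,a,b}|\widehat D_\alpha(p_{n+1},i,a,b)-\widehat D_\alpha(p_n,i,a,b)|$. Then*
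$$\alpha\rho_\alpha(p_n)\le C\,\mathbb E_n[\epsilon_n+\dots+\epsilon_{n+|S|-1}].$$

**Proof.** By (2.3), $\operatorname{val}\widehat D_\alpha(p_l,i_l)\ge-\mathbb E_l\epsilon_l$ at every epoch $l$. Let $j$ maximize $R_\alpha(p_n,\cdot)$. By (2.5), $\operatorname{val}\widehat D_\alpha(p_n,j)\le-\underline m\,\alpha\rho_\alpha(p_n)$. So, if $i_l=j$ with $l\ge n$, then
$$\underline m\,\alpha\rho_\alpha(p_n)\le\epsilon_n+\dots+\epsilon_{l-1}+\mathbb E_l\epsilon_l.$$
Take conditional expectations and use Lemma 2.2(a). □

**Proof of Theorem 3.1.** *Step 1.* The function $\widehat D_\alpha$ is continuous and $p_n$ converges, so $\mathbb E\epsilon_n\to0$. Lemma 3.2 gives $\mathbb E\rho_\alpha(p_\infty)=0$, which is (i).

*Step 2.* Let $q\in Z_\alpha$ have support $F$. By Lemma 2.7(a), $R_\alpha(q,\cdot)=0$. Choose $x_i$ optimal in $D_\alpha(q,i)$ with maximal support $A_i$, and let $B_i$ be the set of best replies to it. The stationary policy $x$ is then optimal in $G(q)$. Pair it with any optimal policy of Player 2. Below, only histories $h$ of positive probability under this pair are considered.

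The posterior stays at $q$. By (2.3), the mixed action $y(h)$ of Player 2 at state $i$ is optimal in $D_\alpha(q,i)$. Hence it belongs to
$$N_i=\{y\in\mathbb R^{B_i}:D_\alpha(q,i,a,y)=0\ \text{ for all }a\in A_i\}.$$
If $|A_i|\ge2$, let $L_i$ be the span of the $y(h)$ used at $i$. If $|A_i|=1$, let $L_i=N_i$. Write $\dim N_i=d_i+1$ and $\dim L_i=t_i+1$, and put $d=\sum d_i$, $t=\sum t_i$.

For $\xi\in\mathbb R^F$, let $z_\xi(h)$ be the continuation payoff for the rewards $r_\alpha(\xi,\cdot)$. Every type in $F$ plays a best reply, so for each $a\in A_i$,
$$z_\xi(h)=\sum_by(h)(b)\Big[r_\alpha(\xi,i,a,b)+\sum_j\beta_\alpha(j|i,a,b)z_\xi(h,a,b,j)\Big].\tag{3.1}$$
Select one mixed action $y_i^0$ used at each state. Let $v_\xi$ be the payoff of the stationary pair $(x,y^0)$ for the same rewards, and put $M_\xi=r_\alpha(\xi,\cdot)+\beta_\alpha v_\xi-v_\xi$. Then $M_\xi(i,x_i,y_i^0)=0$.

Requiring $M_\xi(i,x_i,y)=0$ for all $i$ and all $y\in L_i$ imposes at most $t$ linear conditions on $\xi$. Under these conditions $z_\xi(h)=v_\xi(i)$, because both sides are bounded solutions of (3.1) averaged over $x_i$. Then (3.1) shows that $r_\alpha(\xi,\cdot)$ belongs to
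$$\mathscr L=\{r:\ \text{for some }v,\ (r+\beta_\alpha v-v)(i,a,y)=0\ \text{ for all }i,\ a\in A_i,\ y\in L_i\}.$$
This linear space has codimension at least $\sum_i\big(|A_i|(t_i+1)-1\big)$.

If $q$ is $\alpha$-regular, then $t=0$, so the rewards of every type in $F$ belong to $\mathscr L$. This is (ii).

*Step 3.* We count dimensions of semialgebraic sets [4]. Let $N$ be the dimension of the space of payoffs $c$. Fix the discrete data $F,A_i,B_i,d_i,t_i$ of a belief in $Z_\alpha$ that is not pure. Put $\ell=|F|-1$, and let $\sum'$ run over the nonempty set of states with $|A_i|\ge2$.

Consider the triples $(c,q,v)$ for which each $A_i\times B_i$ block of $r_\alpha(q,\cdot)+\beta_\alpha v-v$ has a nonzero left kernel and a right kernel of dimension $d_i+1$. The condition at $i$ has codimension at least $d_i+1$, so these triples form a set of dimension at most $N+\ell-d$. If $d>\ell$, they do not occur for generic $c$.

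Otherwise put $e=\ell-t$, so that $e\ge\sum'(d_i-t_i)$. We add three further items to the count.

- The choice of the spaces $L_i$ adds $\sum'(t_i+1)(d_i-t_i)$ dimensions.
- The choice of an $e$-dimensional subspace $\Xi\subset\mathbb T_F$ adds $et$ dimensions.
- The requirement $r_\alpha(\Xi,\cdot)\subset\mathscr L$ removes at least $e\big(t+\sum'(t_i+1)\big)$ dimensions. Indeed, since $q\notin\mathbb T_F$, these rewards vary freely when $r_\alpha(q,\cdot)$ is fixed.

By Step 2, every belief under consideration comes from such a tuple. The dimension of the set of tuples is at most
$$N+e+{\sum}'t_i(d_i-t_i)-e\,{\sum}'(t_i+1)\le N.$$
Its projection to $c$ therefore has finite fibres outside a set of dimension less than $N$.

Finally, suppose that $q$ is $\alpha$-regular, not pure, and $|F|\ge2$. Then $y$ has $s=\sum(|A_i|-1)\ge1$ free parameters, and two types impose $2s$ conditions on $c$. So this also occurs only on a set of dimension less than $N$. Take the closure of the union of the finitely many exceptional sets. □

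## 4 The diffusion limit of the posterior

The posterior of Player 2 at real time $t/\alpha^2$ is
$$X_t^\alpha=p_{n+1}\quad\text{when }T_n\le t/\alpha^2<T_{n+1}.$$

Let $p$ be regular. Let $\nu(p,\cdot)$ be the invariant measure of $P(\cdot|\cdot,x^*,y^*)$, normalized by $\sum_i\nu(p,i)m(i,x^*,y^*)=1$. Define
$$\begin{gathered}H(p)=-\nabla^2u(p),\qquad G(p,i,a)=\sum_by^*(b|p,i)\,\nabla_pD_0(p,i,a,b),\\ \Gamma(p)=\sum_{i,a}\nu(p,i)\,x^*(a|p,i)\,G(p,i,a)G(p,i,a)^\top.\end{gathered}$$
The vector $G$ records how the advantage of the action $a$ varies with the type. Differentiating $\operatorname{val}D_0=0$ gives $\sum_ax^*(a|p,i)G(p,i,a)=0$.

When $H(p)$ is positive definite, let $\delta^F(p,i,a)$ be the unique vector in $\mathbb T_F$ such that $G-H\delta^F$ is orthogonal to $\mathbb T_F$. Put
$$\Sigma^F=\sum_{i,a}\nu\,x^*\,\delta^F(\delta^F)^\top,\qquad w^F=\tfrac12\sum_{i,a}\nu\,x^*\langle\delta^F,H\delta^F\rangle.$$
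In particular, $\delta^K=H^{-1}G$ and $\Sigma^K=H^{-1}\Gamma H^{-1}$.

Let $\mathscr O$ be the set of regular beliefs at which $H$ is positive definite and near which $u=U$. It is relatively open in $\mathscr P(K)$. For $p\in\mathscr O$ and independent Brownian motions $W^{i,a}$, consider
$$dY_t=\sum_{i,a}\sqrt{\nu(Y_t,i)\,x^*(a|Y_t,i)}\ \ \delta^{\operatorname{supp}Y_t}(Y_t,i,a)\,dW_t^{i,a},\qquad Y_0=p.\tag{4.1}$$
On each face the coefficients are smooth up to the boundary, and a coordinate that reaches zero stays there. Solving face by face gives a pathwise unique solution, until it leaves all compact subsets of $\mathscr O$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $p\in\mathscr O$. For each $\alpha$ take any optimal pair in $G(p)$. Let $T<\infty$, and let $E\subset\mathscr O$ be compact.*

(i) *Let $\Phi$ be a bounded continuous function on the Skorokhod space $D([0,T],\mathscr P(K))$ that vanishes on paths leaving $E$. Then $\mathbb E\Phi(X^\alpha)\to\mathbb E\Phi(Y)$ as $\alpha\downarrow0$, where $\Phi(Y)=0$ if $Y$ leaves $E$ by time $T$.*

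(ii) *If $E$ lies in the interior of $\mathscr P(K)$, then*
$$\sum_n\big|\Delta_n-\alpha H(p_n)^{-1}G(p_n,i_n,a_n)\big|^2\to0\quad\text{in probability},$$
*where the sum runs over the epochs before time $T/\alpha^2$ and before the exit from $E$.*

(iii) *If $\mathscr O=\mathscr P(K)$, then $X^\alpha$ converges to $Y$ in law. Suppose moreover that $\Sigma^F(q)\neq0$ whenever $|F|\ge2$ and $\operatorname{supp}q\subset F$. Then $Y$ reaches a vertex in finite expected time, and $\lim_{t\to\infty}\lim_{\alpha\downarrow0}\mathbb E[X_t^\alpha(\kappa)]=1$.*

The idea is that the information is asymptotically worth at least $w^F$ at every history, because Player 1 can spend it in steps of size $\alpha$. An optimal policy must keep earning the interest on this amount. Only the steps $\alpha\delta^F$ earn that much. We begin with the lower bound.

**Lemma 4.2.** *Let $q$ be regular, $H(q)$ positive definite and $F\subset\operatorname{supp}q$. Then*
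$$\liminf_{\alpha\downarrow0,\ p\to q}\rho_\alpha(p)\ge w^F(q).$$

**Proof.** Evaluate $x^*,y^*,H,\delta=\delta^F$ and $w=w^F$ at $q$. We may assume $w>0$. Fix $0<w'<w$. For $\chi\in\mathbb R^S$ put
$$M(i,a,b)=\langle\nabla_pD_0(q,i,a,b),\delta(i,a)\rangle-\tfrac12\langle\delta(i,a),H\delta(i,a)\rangle-w'm(i,a,b)+\sum_jP(j|i,a,b)\chi_j-\chi_i.$$
Since $\langle G,\delta\rangle=\langle\delta,H\delta\rangle$, the Poisson equation gives a $\chi$ for which
$$M(i,x^*,y^*)=(w-w')\,m(i,x^*,y^*)>0\qquad(i\in S).$$
Let $\varphi(p,i)=w'-L|p-q|^2+\alpha\chi_i$. It suffices to prove that $R_\alpha\ge\varphi$ for some large $L$ and all small $\alpha$.

Suppose that $R_\alpha-\varphi$ has a negative minimum at $(p,i)$. Since $R_\alpha\ge0$, we have $|p-q|^2\le C/L$. Let $(x,y)$ be optimal in $D_\alpha(p,i)+\alpha M(i)$. By uniqueness, it tends to $(x^*,y^*)$ as $p\to q$ and $\alpha\downarrow0$. Use in (2.1) the splitting
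$$p_a=p+\alpha\big(\delta(i,a)-\delta(i,x)\big),$$
which is feasible because $F\subset\operatorname{supp}q$. The minimum is negative and $\sum_j\beta_\alpha\le1$, so
$$0\ge\min_b\sum_ax(a)\Big[D_\alpha(p_a,i,a,b)+V_\alpha^0(p_a,i)-V_\alpha^0(p,i)+\sum_j\beta_\alpha(j|i,a,b)\varphi(p_a,j)-\varphi(p,i)\Big].$$

Expand by Lemma 2.5, using $\sum_ax(a)(p_a-p)=0$, $\delta(i,x^*)=0$ and $w'-L|p_a-q|^2\le w'$. The right side is at least
$$\operatorname{val}\big(D_\alpha(p,i)+\alpha M(i)\big)-\alpha\epsilon-CL\alpha^2,$$
where $\epsilon\to0$ as $p\to q$ and $\alpha\downarrow0$. Playing $x_\alpha(p,i)$ against $y$ shows that this value is at least $\alpha M(i,x_\alpha(p,i),y)$. So the whole expression is positive if first $L$ is large and then $\alpha$ is small. This is a contradiction. □

It is convenient to use the mean clock. Put $m_n=m(i_n,a_n,b_n)$, $\bar T_n=\sum_{l<n}m_l$ and $n(t)=\min\{n:\alpha^2\bar T_n>t\}$. For fixed $T$ we have $n(T)\le C/\alpha^2$, and
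$$\alpha\,\mathbb E\sum_{n<n(T)}|\Delta_n|\le C,\qquad \alpha^2\max_{n\le n(T)}|T_n-\bar T_n|\to0\ \text{ in probability}.\tag{4.2}$$
The first bound is the Cauchy–Schwarz inequality. The second follows by truncation, since $T_n-\bar T_n$ is a martingale whose increments have finitely many conditional laws, all integrable.

Fix a compact set $E_0$ of regular beliefs on which $H$ is positive definite. For a compact $E\subset E_0$, put $\eta=\max_E(U-u)$. A random set $\mathscr N\subset\{0,\dots,n(T)-1\}$ is *admissible for $E$* if:

- $\{n\in\mathscr N\}\in\mathscr G_n$;
- $p_n\in E$ for $n\in\mathscr N$;
- the expected number of maximal intervals in $\mathscr N$ is bounded uniformly in $\alpha$.

In the next two statements, the constant multiplying $\eta$ may depend on $E_0$ and $T$, but not on $E$ or $\mathscr N$. By (2.3) and Lemmas 2.5 and 2.7, for $n\in\mathscr N$,
$$|y_n-y^*(p_n,i_n)|\le C\eta+o(1),\qquad|x_n-x^*(p_n,i_n)|\le C\eta+C\,\mathbb E_n|\Delta_n|+o(1).\tag{4.3}$$

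**Lemma 4.3.** *Let $\mathscr N$ be admissible for $E$, and let $\theta(p,i,a,b)$ be Lipschitz in $p\in E_0$. Put $\bar\theta(p)=\sum_i\nu(p,i)\theta(p,i,x^*,y^*)$. Then*
$$\mathbb E\max_N\Big|\alpha^2\sum_{n\in\mathscr N,\ n<N}\big(\theta(p_n,i_n,a_n,b_n)-m_n\bar\theta(p_n)\big)\Big|\le C\eta+o(1).$$

**Proof.** Solve the Poisson equation
$$\chi(p,i)=\theta(p,i,x^*,y^*)-m(i,x^*,y^*)\bar\theta(p)+\sum_jP(j|i,x^*,y^*)\chi(p,j),\qquad\chi(p,i^\circ)=0.$$
Extend $\chi$ from $E_0$ to a Lipschitz function on $\mathscr P(K)$. Add $\chi(p_{n+1},i_{n+1})-\chi(p_n,i_n)$ to the $n$-th summand. The added terms telescope on each interval of $\mathscr N$ and contribute $O(\alpha^2)$.

The new summands are bounded. By (4.3), their conditional means are at most $C\eta+C\mathbb E_n|\Delta_n|+o(1)$ in absolute value. Their martingale part contributes $O(\alpha)$ by Doob's inequality. Now use (4.2). □

The energy inequality can now be stated. A subscript $n$ means evaluation at $(p_n,i_n,a_n)$.

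**Proposition 4.4.** *Let $\mathscr N$ be admissible for $E$, and suppose that $F\subset\operatorname{supp}q$ for all $q\in E$. If $\eta$ is small enough, depending on $E_0$, then*
$$\mathbb E\sum_{n\in\mathscr N}\Big[\frac{\alpha^2}2\langle\delta_n^F,H_n\delta_n^F\rangle+U(p_n)-U(p_{n+1})-\alpha\langle G_n,\Delta_n\rangle\Big]\le C\eta+o(1).\tag{4.4}$$

**Proof.** *Step 1.* Let $n\in\mathscr N$, $i=i_n$ and $\hat y=y_\alpha(p_n,i)$. Average Lemma 2.6(a) over $b$ with weights $\hat y$, and write $\widehat D_\alpha=D_\alpha+(\widehat D_\alpha-D_\alpha)$.

In the second term we replace $\hat y$ by the action $y_n$ actually used. By Lemma 2.7(a) and (4.3), the error is at most $(C\eta+o(1))\,\alpha\rho_\alpha(p_{n,a})$. Moreover, $P-\beta_\alpha$ is nonnegative with total mass $\alpha m_\alpha$, so (2.5) gives
$$(\widehat D_\alpha-D_\alpha)(q,i,a,b)\le\sum_jP(j|i,a,b)R_\alpha(q,j)-R_\alpha(q,i)-\alpha m_\alpha(i,a,b)\rho_\alpha(q).$$
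Put $\Psi_n=g_\alpha(p_n)+\alpha R_\alpha(p_n,i_n)$. After multiplication by $\alpha$ we obtain
$$\begin{aligned}(1-C\eta-o(1))\,\alpha^2\,\mathbb E_n[m_n\rho_\alpha(p_{n+1})]\le\mathbb E_n\big[&\Psi_{n+1}-\Psi_n+\alpha D_\alpha(p_{n+1},i,a_n,\hat y)\\&+\alpha f_\alpha(p_{n+1},i)-\alpha f_\alpha(p_n,i)\big].\end{aligned}$$

The functions $D_\alpha,f_\alpha$ are smooth near $E_0$ and Lipschitz everywhere, and $D_\alpha(p_n,i,\cdot,\hat y)\le0$. Hence
$$\begin{gathered}D_\alpha(p_{n+1},i,a_n,\hat y)\le\langle G_n,\Delta_n\rangle+o(1)|\Delta_n|+C|\Delta_n|^2,\\ \mathbb E_n[f_\alpha(p_{n+1},i)-f_\alpha(p_n,i)]\le C\,\mathbb E_n|\Delta_n|^2.\end{gathered}$$
Sum over $\mathscr N$. By (4.2), the errors add up to $o(1)$. By Lemma 2.7(c), $\Psi_n=U(p_n)+o(1)$, and this is needed only at the ends of the intervals of $\mathscr N$. Therefore
$$(1-C\eta-o(1))\,\alpha^2\,\mathbb E\sum_{\mathscr N}m_n\rho_\alpha(p_{n+1})\le\mathbb E\sum_{\mathscr N}\big[U(p_{n+1})-U(p_n)+\alpha\langle G_n,\Delta_n\rangle\big]+o(1).\tag{4.5}$$

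*Step 2.* Fix $s>0$. By Lemma 4.2 and compactness, there is $s'>0$ such that, for small $\alpha$,
$$\rho_\alpha(p_{n+1})\ge w^F(p_n)-s\quad\text{whenever }p_n\in E\text{ and }|\Delta_n|\le s'.$$
The expected number of larger increments is at most $(s')^{-2}$, and $\rho_\alpha\ge0$. Since $s$ is arbitrary, the left side of (4.5) is at least
$$\alpha^2\,\mathbb E\sum_{\mathscr N}m_nw^F(p_n)-C\eta-o(1).$$
Apply Lemma 4.3 to $\theta=\frac12\langle\delta^F,H\delta^F\rangle$, for which $\bar\theta=w^F$. □

**Proof of Theorem 4.1.** *Step 1.* Take a compact set $E_0\subset\mathscr O$ whose relative interior contains $E\cup\{p\}$. Let $N$ be the minimum of $n(T+1)$ and the first $n$ with $p_n\notin E_0$. For $\varepsilon>0$ put
$$F_n=\{k:p_l(k)>\varepsilon\text{ for all }l\le n\}.$$
For each $F$, the set $\{n<N:F_n=F\}$ is an interval. It is admissible for $E_0\cap\{q:q_k\ge\varepsilon\text{ for }k\in F\}$, with $\eta=0$.

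For $q\in E_0$ let $I(q,\Delta)=U(q)+\langle\nabla u(q),\Delta\rangle-U(q+\Delta)$. For small $\Delta$ it equals $\frac12\langle\Delta,H\Delta\rangle+O(|\Delta|^3)$. By concavity, $I(q,\Delta)\ge|\Delta|^2/C$ for all feasible $\Delta$. For small $\alpha$ we claim that
$$\frac{\alpha^2}2\langle\delta^F,H\delta^F\rangle+I(q,\Delta)-\alpha\langle G,\Delta\rangle\ \ge\ \frac{|\Delta-\alpha\delta^F|^2}C-C\alpha\sum_{k\notin F}|\Delta(k)|-C\sqrt\alpha\,|\Delta|^2.$$
If $|\Delta|\le\sqrt\alpha$, complete the square and use that $G-H\delta^F$ is orthogonal to $\mathbb T_F$. If $|\Delta|>\sqrt\alpha$, the term $I$ dominates.

Once the martingale $p_n(k)$ is at most $\varepsilon$, its remaining expected quadratic variation is at most $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\alpha\,\mathbb E\sum_{n<N}\sum_{k\notin F_n}|\Delta_n(k)|\le C\sqrt\varepsilon.$$
Summing (4.4) over $F$ now gives
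$$\limsup_{\alpha\downarrow0}\ \mathbb E\sum_{n<N}|\Delta_n-\alpha\delta_n^{F_n}|^2\le C\sqrt\varepsilon,\tag{4.6}$$
with $C$ independent of $\varepsilon$. If $E$ is interior and $\varepsilon$ is small, then $F_n=K$ before the exit from $E$. With (4.2), this proves (ii).

*Step 2.* Let $\bar X_t=p_{n(t)\wedge N}$. Since $\varepsilon$ is arbitrary, (4.6) shows that the largest jump of $\bar X$ tends to zero in probability. It also gives
$$\mathbb E|\bar X_{\tau+s}-\bar X_\tau|^2\le Cs+o(1)$$
for all stopping times $\tau$. By Aldous's criterion, these bounded martingales are tight. Every limit $\bar Y$ is a continuous martingale starting at $p$, and the quadratic variations converge jointly with the paths [15, Chapter VI].

By (4.6), the Cauchy–Schwarz inequality and Lemma 4.3,
$$\limsup_{\alpha\downarrow0}\ \mathbb E\max_{l\le N}\Big|\sum_{n<l}\big(\Delta_n\Delta_n^\top-\alpha^2m_n\Sigma^{F_n}(p_n)\big)\Big|\le C\varepsilon^{1/4}.$$
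For all but countably many $\varepsilon$, almost surely the running minima of the coordinates of $\bar Y$ equal $\varepsilon$ only on a null set of times. For these $\varepsilon$, the second sum passes to the limit, with the face $\{k:\min_{s\le t}\bar Y_s(k)>\varepsilon\}$ at time $t$. As $\varepsilon\downarrow0$ this face increases to $\operatorname{supp}\bar Y_t$, because a nonnegative martingale stays at zero. Hence
$$d\langle\bar Y\rangle_t=\Sigma^{\operatorname{supp}\bar Y_t}(\bar Y_t)\,dt$$
until time $T+1$ or the exit from the relative interior of $E_0$.

Up to that time $\bar Y$ is a weak solution of (4.1), so it has the law of $Y$. By (4.2) and the continuity of the limit, the mean clock may be replaced by real time. Stopping does not change $\Phi$, so (i) follows.

*Step 3.* For (iii), take $E=\mathscr P(K)$. Under the additional hypothesis, compactness bounds the trace of $\Sigma^{\operatorname{supp}q}(q)$ away from zero off the vertices. Since $|Y|^2\le1$, the expected time to reach a vertex is finite. Finally, $\mathbb E[X_t^\alpha(\kappa)]=\mathbb E|X_t^\alpha|^2\to\mathbb E|Y_t|^2$, and this tends to $1$ as $t\to\infty$. □

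## 5 The limit of the posterior in games with two types

In this section $|K|=2$, beliefs are points of $[0,1]$, and $H,G,\Gamma$ are scalars. Let $\mathscr C=\{u=U\}$. By (2.2) this set is semialgebraic, so its boundary $\partial\mathscr C$ is finite.

**Definition 5.1.** A belief $q\in(0,1)$ is a *simple corner* if $U$ is not differentiable at $q$, and all optimal strategies in the games $D_0(q,i)$ are unique, except that at one state those of Player 2 form a segment.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds. Let $J=(q_-,q_+)$ be an interval each of whose ends is $0$, $1$ or a simple corner. Assume that every point of $\mathscr C\cap J$ is regular, with $H>0$ and $\Gamma>0$. Put*
$$\mu=H^2/\Gamma\ \text{ on }\mathscr C\cap J,\qquad\mu=0\ \text{ elsewhere}.$$
*Let $W$ be a Brownian motion started at $p\in J$, let $\tau$ be its exit time from $J$, and define*
$$\Lambda(s)=\int_0^s\mu(W_v)\,dv,\qquad Y_t=W\big(\tau\wedge\inf\{s:\Lambda(s)>t\}\big).$$
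*Then, for any optimal pairs in $G(p)$ and every $T$, the process $X^\alpha$ converges to $Y$ in law in $L^1[0,T]$ as $\alpha\downarrow0$.*

We first show that the posterior does not cross a simple corner.

**Lemma 5.3.** *Let $q$ be a simple corner. There are $q_\alpha\to q$ such that, under every optimal pair and for small $\alpha$,*
$$\mathbb E_n|p_{n+1}-q_\alpha|\le|p_n-q_\alpha|+C\alpha^3.$$

**Proof.** *Step 1.* Fix $\zeta$ strictly between the one-sided derivatives of $U$ at $q$. Let $q_\alpha$ maximize $g_\alpha(p)-\zeta p$, so that $q_\alpha\to q$. We prove that, for some $\gamma>0$ and all small $\alpha$,
$$g_\alpha(p)\le g_\alpha(q_\alpha)+\zeta(p-q_\alpha)-\gamma|p-q_\alpha|\qquad(0\le p\le1).\tag{5.1}$$

The normalized payoff of a stationary pair $(x,y)$ from $i^\circ$ is affine in $p$. Its slope $\ell_\alpha(x,y)$ is jointly continuous in $(\alpha,x,y)$, including at $\alpha=0$. If $(x,y)$ and $(x',y')$ are optimal in the nonrevealing games at $p$ and $p'$, then
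$$(p'-p)\,\ell_\alpha(x,y')\le g_\alpha(p')-g_\alpha(p)\le(p'-p)\,\ell_\alpha(x',y).\tag{5.2}$$

Let $x^*$ be Player 1's optimal stationary policy at $(\alpha,p)=(0,q)$. Letting $p'\to q$ from both sides in (5.2) shows that $\ell_0(x^*,\cdot)$ takes values on both sides of $\zeta$ on Player 2's optimal segment. By the renewal-reward formula it is a ratio of affine functions there. So it is strictly monotone, and it equals $\zeta$ at a single interior point $y^\circ$.

The same argument at $q_\alpha$, and convexity of the optimal set, give an optimal pair $(x,y)$ at $q_\alpha$ with $\ell_\alpha(x,y)=\zeta$. It converges to $(x^*,y^\circ)$.

At the exceptional state, the supports $A^*,B^*$ of $x^*,y^\circ$ satisfy $|B^*|=|A^*|+1$, and all other actions are strictly inferior. For small $\alpha$, the pair $(x,y)$ thus has the same supports. The $A^*\times B^*$ block of $D_\alpha(q_\alpha,\cdot)$ has $x$ in its left kernel, so its right kernel has dimension at least two. Choose in it a unit vector $v$ with sum zero.

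For a fixed small $t>0$, both $y+tv$ and $y-tv$ are optimal at $q_\alpha$. Their slopes against $x^*$ lie on opposite sides of $\zeta$ and stay away from it. The right inequality in (5.2) gives (5.1) on a fixed neighbourhood of $q$, where $x'$ is close to $x^*$. Outside that neighbourhood, (5.1) follows from $g_\alpha\to u$ and the choice of $\zeta$.

*Step 2.* Write $s=p-q_\alpha$. Let $\phi(0)=\phi'(0)=0$ and $\phi''(s)=1/(|s|+\alpha^3)$. Then $0\le\phi(s)\le|s|\log(1+\alpha^{-3})$. Put
$$\psi_\pm(p)=g_\alpha(q_\alpha)+(\zeta\pm\gamma/2)s+\gamma\alpha^3/4-L\alpha\phi(s).$$
For fixed $L$ and small $\alpha$, (5.1) gives $\psi_\pm-g_\alpha\ge\gamma(|s|+\alpha^3)/4$.

Put $d=|p_a-p|$ and $e=|p_a-q_\alpha|+\alpha^3$. Between $p$ and $p_a$ we have $\phi''\ge1/(d+e)$. So (2.4) holds provided that
$$C_0d\le\frac{Ld^2}{2(d+e)}+\frac{\underline m\,\gamma e}4.$$
This is true for all $d\ge0$ and $e>0$ when $L$ is large. The second term suffices if $d/e\le\underline m\gamma/(4C_0)$, and the first suffices otherwise. Lemma 2.7(b) yields
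$$\alpha V_\alpha(p,i)\le g_\alpha(q_\alpha)+\alpha f_\alpha(p,i)+\zeta s-\gamma|s|/2+C\alpha^3.\tag{5.3}$$
In particular, $\alpha\rho_\alpha(q_\alpha)\le C\alpha^3$. By Lemma 2.7(a) and the Lipschitz bounds,
$$|\widehat D_\alpha(p,\cdot)-\widehat D_\alpha(q_\alpha,\cdot)|\le C(|s|+\alpha^3).$$

*Step 3.* Take $z$ from Lemma 2.6(b), and let $\zeta'$ be the slope of $\alpha\langle z,\cdot\rangle$. Subtract the inequality at $q_\alpha$ from the equality at $p_{n,a}$. Using (5.3) and $V_\alpha\ge V_\alpha^0$, we get for every action $a$ of positive probability
$$(\zeta'-\zeta)(p_{n,a}-q_\alpha)\le-\tfrac\gamma4|p_{n,a}-q_\alpha|+C\alpha^3.$$
Depending on the sign of $\zeta'-\zeta$, either all these posteriors are at most $q_\alpha+C\alpha^3$, or all are at least $q_\alpha-C\alpha^3$. The martingale property finishes the proof. □

**Proof of Theorem 5.2.** *Step 1.* By Skorokhod embedding, construct the play together with $W$ so that $p_n=W(\tau_n)$ for increasing stopping times $\tau_n$. We may require that, during $[\tau_n,\tau_{n+1}]$, the path stays in the convex hull $I_n$ of the possible posteriors. We add the past of $W$ to $\mathscr G_n$, which does not change the conditional law of the play.

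By Lemma 2.6(b) and Lemma 2.7, an affine function dominates $U-o(1)$ and equals $U+o(1)$ at both ends of $I_n$. By concavity,
$$U\text{ is within }o(1)\text{ of an affine function on }I_n.\tag{5.4}$$

Fix a small $\varepsilon>0$. Let $J'=[q_-+\varepsilon,q_+-\varepsilon]$, and let $\tau'$ be the exit time of $W$ from $J'$. Let $N$ be the minimum of $n(T+1)$ and the first $n$ with $\tau_n\ge\tau'$. In Steps 2–4 we prove
$$\max_{n\le N}\big|\Lambda(\tau_n\wedge\tau')-\alpha^2\bar T_n\big|\to0\quad\text{in probability}.\tag{5.5}$$

*Step 2.* The function $U$ is differentiable on $J$. Indeed, it is touched from below by the smooth function $u$ on $\mathscr C\cap J$, and it is locally affine elsewhere. Hence the one-sided derivatives of the concave functions $\alpha V_\alpha(\cdot,i)$ converge to $U'$, locally uniformly on $J$. Now
$$\widehat D_\alpha(q,i,\cdot)=r_\alpha(q,i,\cdot)-m_\alpha\,\alpha V_\alpha(q,i)+\sum_j\beta_\alpha(j|i,\cdot)\big(V_\alpha(q,j)-V_\alpha(q,i)\big),$$
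and this function is bounded. It follows that
$$|\widehat D_\alpha(q',\cdot)-\widehat D_\alpha(q,\cdot)|\le o(1)\,|q'-q|/\alpha\qquad(q\in J',\ q'\in[0,1]).$$
Lemma 3.2, Lemma 2.7(c) and (4.2) give
$$\alpha^2\,\mathbb E\sum_{n<N}(U-u)(p_n)\to0.\tag{5.6}$$

*Step 3.* For small $r>0$ let $E_r=\{q\in J':\operatorname{dist}(q,\mathscr C)\le r\}$. The sets $E_{2r}$ lie in a fixed compact set of regular beliefs with $H,\Gamma>0$, and $U-u\le Cr$ on them.

Define $\mathscr N\subset\{n<N\}$ as follows. An interval of $\mathscr N$ starts when $p_n\in E_r$, and lasts as long as $p_n\in E_{2r}$. Between two intervals the martingale moves by at least $r$, so $\mathscr N$ is admissible for $E_{2r}$. By (5.6), the expected number of other epochs $n<N$ is $o(\alpha^{-2})$.

Let $\mathscr N_1$ consist of the $n\in\mathscr N$ with $\operatorname{dist}(p_n,\partial\mathscr C)\le3r$, and let $\mathscr N_2=\mathscr N\setminus\mathscr N_1$. Take a convex function whose second derivative is the indicator of the $4r$-neighbourhood of $\partial\mathscr C$ and whose oscillation on $[0,1]$ is $O(r)$. Evaluating it along $p_n$ gives
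$$\mathbb E\sum_{\mathscr N_1}\min(\Delta_n^2,\,r|\Delta_n|)\le Cr.$$
Consequently $\alpha\,\mathbb E\sum_{\mathscr N_1}|\Delta_n|\le C\sqrt r+o(1)$.

For $n\in\mathscr N_2$, we have $U=u$ and $u''<0$ on a neighbourhood of $p_n$ of fixed size. By (5.4), the length of $I_n$ is $o(1)$. Hence
$$\mathbb E_n[U(p_n)-U(p_{n+1})]=\big(\tfrac12H_n+o(1)\big)\,\mathbb E_n\Delta_n^2.$$
For $n\in\mathscr N_1$ the left side is nonnegative. Put $\delta=G/H$. Completing the square in (4.4) gives
$$\mathbb E\sum_{n\in\mathscr N}\big(\Delta_n\mathbf 1_{\{n\in\mathscr N_2\}}-\alpha\delta_n\big)^2\le C\sqrt r+o(1).\tag{5.7}$$

*Step 4.* The function $\theta=(H^2/\Gamma)\delta^2$ has $\bar\theta=1$. By (5.7), the Cauchy–Schwarz inequality, Lemma 4.3 and (5.6),
$$\mathbb E\max_{n\le N}\Big|\sum_{l\in\mathscr N_2,\ l<n}\mu(p_l)\Delta_l^2-\alpha^2\bar T_n\Big|\le Cr^{1/4}+o(1).$$
For $l\in\mathscr N_2$ the interval $I_l$ has length $o(1)$, and
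$$\Delta_l^2-(\tau_{l+1}-\tau_l)=2\int_{\tau_l}^{\tau_{l+1}}(W-p_l)\,dW.$$
Since $\mathbb E\tau_N\le1$, the sum of the $\mu(p_l)\Delta_l^2$ differs by $o(1)$ in probability, uniformly in $n$, from the increase of $\Lambda$ during these steps. Truncating the last such step at $\tau'$ has a negligible effect.

During any other step $l<N$, the path cannot visit a point of $\mathscr C\cap J'$ at distance more than $4r$ from $\partial\mathscr C$. Indeed, (5.4) would make $I_l$ short and so put $l$ in $\mathscr N_2$. These steps therefore contribute to $\Lambda(\cdot\wedge\tau')$ at most a constant times the time spent by $W$ within $4r$ of $\partial\mathscr C$ before $\tau'$. That time has expectation $O(r)$. Letting $\alpha\downarrow0$ and then $r\downarrow0$ proves (5.5).

*Step 5.* By (4.2), the statement (5.5) also holds with $T_n$ in place of $\bar T_n$. Thus $X_t^\alpha\to Y_t$ in probability on the event that $t<\Lambda(\tau')$ and $t$ is not a level at which $\Lambda$ is flat. Each path has only countably many such levels.

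For $\Lambda(\tau')<t\le T$, with probability tending to one, both $X_t^\alpha$ and $Y_t$ are values of $W$ at times after $\tau'$. Sum Lemma 5.3 over the $O(\alpha^{-2})$ epochs and use the martingale property. It follows that the expected distance from $p_{n(T+1)}$ to $J$ tends to zero. By Doob's inequality, with probability tending to one, $W$ stays in $(q_--\varepsilon,q_++\varepsilon)$ until $\tau_{n(T+1)}$.

After $\tau'$, with probability $1-O(\sqrt\varepsilon)$, the path leaves this last interval before moving by $\sqrt\varepsilon$. Hence
$$\limsup_{\alpha\downarrow0}\ \mathbb E\int_0^T|X_t^\alpha-Y_t|\,dt\le CT\sqrt\varepsilon.$$
Let $\varepsilon\downarrow0$. □

## 6 Examples

All three examples have one state and unit sojourn times.

**Example 6.1.** Let $K=A=B=\{1,2\}$ and $c(k,a,b)=\mathbf 1_{\{a=b=k\}}$. This is the example in [3] where Player 1 should reveal nothing in the undiscounted game. Here
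$$u(p)=p(1-p),\qquad x^*=y^*=(1-p,\,p),\qquad G(p,1)=p,\qquad G(p,2)=p-1.$$
Thus $H=2$ and $\Gamma=p(1-p)$. At an interior belief neither type is indifferent. By Theorem 3.1(i)–(ii), for every $\alpha>0$ and every optimal pair, Player 2 learns the type almost surely. By Theorem 5.2, the limit is the Wright–Fisher diffusion
$$dY_t=\tfrac12\sqrt{Y_t(1-Y_t)}\,dW_t.$$
Its mean absorption time is $-8\,[p\log p+(1-p)\log(1-p)]$.

**Example 6.2.** Give Player 1 a third action with the constant payoff $\theta\in(0,1/4)$. Then $u(p)=\max\{p(1-p),\theta\}$, and
$$\mathscr C=\{0\}\cup[\sqrt\theta,\,1-\sqrt\theta]\cup\{1\}.$$
Theorem 5.2 applies with $J=(0,1)$ and $\mu=4/(p(1-p))$ on the middle interval. Starting in that interval, the limit diffuses there for a random time. It then jumps from an end of the interval to the neighbouring vertex. So a slow leak ends in a sudden full disclosure.

**Example 6.3.** Let $K=A=B$ be any finite set with at least two elements. For $\lambda>0$ put $c(k,a,b)=(\lambda+\mathbf 1_{\{a=k\}})\mathbf 1_{\{a=b\}}$. With $s_a=\lambda+p_a$,
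$$u=\Big(\sum_a1/s_a\Big)^{-1},\qquad x^*(a)=y^*(a)=u/s_a,\qquad\langle\xi,H\xi\rangle=2u\operatorname{Var}_{x^*}(\xi_a/s_a).$$
Every belief is regular and $H$ is positive definite on $\mathbb T_K$, so $\mathscr O=\mathscr P(K)$. For $a\ne a'$ and the unit vectors $e_a,e_{a'}$,
$$\langle G(p,a)-G(p,a'),\,e_a-e_{a'}\rangle=y^*(a)+y^*(a')>0.$$
So all the hypotheses of Theorem 4.1(iii) hold, and the type is revealed on the time scale $\alpha^{-2}$. By compactness and the analytic dependence in the proof of Lemma 2.5, these hypotheses persist under small changes of the payoffs and of the mean sojourn times.
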